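\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\carre}{\hfill $\blacksquare$}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\be}{\mathbf e}
\newcommand{\Ef}{{\cal E}^{\rm f}_N}
\newcommand{\Ea}{{\cal E}^{\rm a}_N}
\newcommand{\Er}{{\cal E}^{\rm r}_N}

\title{\LARGE\bf Limits of Predictor-based Attitude Estimation from Delayed Landmark Measurements and Finitely Many Gyro Integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the plane, one integral of the angular velocity carries a delayed attitude measurement exactly to the present time. This paper determines how far such a formula can be extended to three dimensions. The landmark delay is $D$, the angular velocity is any measurable signal bounded by $\Omega$, and the predictor is an arbitrary function of $N$ noise-free weighted integrals of each gyro. As $N\to\infty$, uniformly in $\Omega D$, the least worst-case attitude error is asymptotic to $\min\{\pi,(\Omega D)^2/(2\pi N)\}$ when the weights are fixed in advance. A product of $N$ exponentials attains this value. When the weights are chosen adaptively, the sharp constant $2\pi$ becomes $4\pi$. When they are chosen at random, the least worst-case mean error has order $\min\{1,(\Omega D)^2N^{-3/2}\}$. The lower bounds cover all integrable weights. For fixed weights, the asymptotically sharp position error of a planar wheeled robot that can reverse is also obtained.
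\end{abstract}

\section{INTRODUCTION}

A rigid body that locates itself by a camera learns its attitude and position only after the images have been processed. An estimator must therefore carry an old pose across the delay interval by means of velocity readings. The question considered here is how accurately this can be done from a finite number of integrals of those readings.

Senejohnny and Namvar \cite{SN} designed a predictive observer for this task. Their predictor is built on the closed-form transition matrix $\exp\int A$, which is valid when rotations commute. In their Remark~1 they explain that this confines the design to planar motion, and that they know of no explicit transition matrix on $SE(3)$. Spatial motion is no obstacle if the complete gyro signal can drive a differential equation that is solved exactly. Delayed measurements are compensated in that way in \cite{KTMH,YWM}. A formula in finitely many integrals of the angular velocity has less information, and so does a digital observer whose gyros are filtered and sampled.

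The error caused by non-commuting rotations is known in inertial navigation as coning. Its relation to an enclosed area goes back at least to \cite{GR}, and classical algorithms reduce it for motions that are smooth on the scale of the sampling period \cite{Bortz,Savage}. The closest lower bounds that we know are those of Gusev, Romanenkova and Zaytsev \cite{GRZ}. For a path of bounded speed observed at $N$ adaptively chosen instants, they obtain the deterministic minimax order $1/N$ for area-sensitive controlled differential equations, and the exact minimax error when the output is the signed area. These results concern point samples, between which motion can be hidden. A general weighted integral sees the whole interval. For general linear measurements, Dickinson \cite{Dick} treated the second iterated integral of Brownian motion, and Kacewicz \cite{Kac} obtained complexity exponents for initial-value problems. A gain of $N^{-1/2}$ from randomization is known for integration and for differential equations with sampled right-hand sides \cite{Bakh,HM}. The lower bounds there rest on the difficulty of computing an integral, which in our setting costs one measurement.

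We find the best worst-case accuracy over \emph{all} integrable weights and \emph{all} ways of processing the resulting numbers. As in \cite{SN}, the velocities are only assumed to be bounded. The constants are asymptotically sharp for fixed and for adaptive weights, and the order is sharp for random weights. The estimates are uniform in the delay, so they remain valid when the body turns many times within one delay interval. For a prescribed small error, the tolerable delay grows like $N^{1/2}$ for deterministic predictors and like $N^{3/4}$ for randomized ones. In particular, no function of finitely many weighted integrals equals the spatial transition matrix.

Section II states the problem. Three predictors are described in Section III, and their optimality is the subject of Section IV. Section V treats sampled observers, Section VI evaluates the bounds, and Section VII concludes. The proofs of the lemmas and theorems are in the Appendix.

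\section{Problem statement and preliminaries}

We use the model of \cite{SN},
\begin{equation}\label{model}
\dot{\cal R}=-S(\omega){\cal R},\qquad \dot{\cal P}=-S(\omega){\cal P}+v,\qquad q_i={\cal R}p_i-{\cal P},
\end{equation}
with ${\cal R}\in SO(3)$, ${\cal P}\in\R^3$ and $S(a)b=a\times b$. The landmark measurements $q_i$ arrive with a known delay $D$. The angular velocity is measurable and $|\omega|\le\Omega$. We assume that the landmarks $p_i$ determine the pose, and at time $t$ we grant the estimator the entire motion up to $t-D$.

We write $\Exp(a)=e^{S(a)}$, and $\be_1,\be_2,\be_3$ for the standard basis. The attitude error $d(R,R')\in[0,\pi]$ is the rotation angle of $R^\top R'$. This is the bi-invariant distance on $SO(3)$ for which the speed of a curve is the norm of its angular velocity. In the operator norm, $\|R-R'\|=2\sin(d(R,R')/2)$.

\subsection{Reduction to the Delay Interval}

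The matrix $G(s)={\cal R}(t-D){\cal R}^\top(t-D+s)$ satisfies
\begin{equation}\label{G}
\dot G=GS(\omega),\qquad G(0)=I,
\end{equation}
with time counted from $t-D$. Estimating ${\cal R}(t)$ is equivalent to estimating $G(D)$. After rescaling time, the interval is $[0,L]$ and
\[
L=\Omega D,\qquad |\omega|\le1 .
\]
For any bounded input $\omega$ on an interval, $G_\omega$ denotes the terminal value of (\ref{G}).

\begin{df}\label{def}
A \emph{reading} of gyro $i\in\{1,2,3\}$ is a number $\int_0^Lk(s)\omega_i(s)ds$ with weight $k\in L^1[0,L]$. A \emph{predictor with budget $N$} takes at most $N$ readings of each gyro and returns a function $\hat G\in SO(3)$ of them. It is
\begin{itemize}
\item[1)] \emph{fixed} if the weights are chosen in advance;
\item[2)] \emph{adaptive} if the next gyro and weight may depend on the earlier readings;
\item[3)] \emph{randomized} if, in addition, all choices may depend on a random seed independent of $\omega$. Here the choices are assumed measurable in the seed and the readings.
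\end{itemize}
The infima of $\sup_{|\omega|\le1}\E\,d(\hat G,G_\omega)$ over these classes are denoted by $\Ef(L)$, $\Ea(L)$ and $\Er(L)$. The expectation is over the seed, if there is one.
\end{df}

The three quantities are at most $\pi$. They are nondecreasing in $L$, because an input can be extended by zero. The transition matrix of \cite{SN}, taken over the delay interval, corresponds to the fixed predictor $\Exp(\int\omega)$ with $N=1$.

\subsection{Preliminaries}

The first lemma collects standard identities.

\begin{lem}\label{var}
(a) Let $g$ be Lipschitz with $g(0)=0$, and let $G_\lambda(s)$ solve (\ref{G}) for $\omega_\lambda=\omega_0+\lambda\dot g$. Then $\partial_\lambda G_\lambda(s)=S(b_\lambda(s))G_\lambda(s)$, where
\begin{equation}\label{b}
b_\lambda(s)=\int_0^sG_\lambda\dot g\,d\tau=G_\lambda(s)g(s)+\int_0^sG_\lambda(g\times\omega_\lambda)\,d\tau .
\end{equation}
(b) For any two bounded inputs, $d(G_\omega,G_{\omega'})\le\int|\omega-\omega'|$.

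\noindent(c) If $\dot W=S(\nu)W$ on $[0,L]$ and $W(0)=I$, then $G_\omega=G_\xi W(L)$ with $\xi=W\omega-\nu$.
\end{lem}

Part (a) of the next lemma is a form of Dido's inequality. Part (b) combines it with the familiar bound of a holonomy by an area; see \cite{IG} for recent bounds of that kind.

\begin{lem}\label{dido}
(a) Let $g:[0,h]\to\R^3$ be Lipschitz and vanish at both ends. If $w$ is bounded and $g\cdot w=g\cdot\dot g$ almost everywhere, then $\int_0^h|g\times w|\le\frac h{2\pi}\int_0^h|w|^2$.

\noindent(b) Every bounded input on $[0,h]$ satisfies $d\big(G_\omega,\Exp\int_0^h\omega\big)\le\frac h{2\pi}\int_0^h|\omega|^2$.
\end{lem}

The last lemma turns a closed plane curve into a lower bound. It does not require the length or the area of the curve to be small.

\begin{lem}\label{area}
Let $x,y$ be real Lipschitz functions on $[0,L]$ that vanish at both ends, with $\dot x^2+\dot y^2\le1$. Suppose that
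\[
A:=\int_0^Lx\dot y>0,\qquad \int_0^L|x\dot y|\left(\tfrac12|x|+|y|\right)\le\eta A .
\]
If a deterministic predictor returns the same value for all inputs $\omega_\lambda=\lambda\dot x\be_1+\dot y\be_2$, $|\lambda|\le1$, then its worst-case error is at least $(1-\eta)\min\{\pi,A\}$.
\end{lem}

We also use the Borsuk--Ulam theorem: a continuous odd map from the sphere $\mathbb S^m$ to $\R^k$, $k\le m$, has a zero. Our way of encoding partitions of an interval by points of a sphere comes from Pinkus's proof of the Hobby--Rice theorem \cite{Pinkus}.

\section{Three predictors}

Products below are ordered from left to right in increasing time.

\subsection{Fixed Weights}

Divide $[0,L]$ into $N$ equal cells and let $a_j$ be the integral of $\omega$ over cell $j$. The first predictor is the elementary strapdown update
\begin{equation}\label{Pf}
\hat G=\Exp(a_1)\cdots\Exp(a_N).
\end{equation}

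\subsection{Adaptive Weights}

Divide $[0,L]$ into $K$ equal blocks of $m$ equal cells each. A first round of $mK$ readings per gyro gives the cellwise mean $\bar\omega$ of $\omega$. On block $k$, let $\bar G_k(s)$ solve (\ref{G}) for $\bar\omega$, starting from $I$, and let $\bar G_k^+$ be its terminal value. A second round uses the entries of $\bar G_k(s)$ as weights:
\begin{equation}\label{Pa}
c_k=\int_{\text{block }k}\bar G_k(s)\big(\omega(s)-\bar\omega(s)\big)ds,\qquad
\hat G=\prod_{k=1}^K\Exp(c_k)\bar G_k^+ .
\end{equation}
Each $c_k$ costs three readings per gyro, so the budget is $(m+3)K$.

\subsection{Random Weights}

Divide $[0,L]$ into $n$ equal cells and each cell into $n$ equal subcells. In cell $j$, let $\gamma(s)$ be the integral, from the start of the cell, of the subcellwise mean of $\omega$. Put
\begin{equation}\label{xi}
\xi(s)=\int_0^1\big(\Exp(\gamma(s))-\Exp(\lambda\gamma(s))\big)\dot\gamma(s)\,d\lambda .
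\end{equation}
Choose a subcell $J_j$ uniformly, independently for each $j$. Read $\gamma$ at the two ends of $J_j$, and read its value $a_j$ at the end of the cell. Since $\gamma$ is affine on $J_j$, these readings determine
\begin{equation}\label{Pr}
\hat c_j=n\int_{J_j}\xi\,ds,\qquad \hat G=\prod_{j=1}^n\Exp(\hat c_j)\Exp(a_j).
\end{equation}
The budget is $3n$, and no weight depends on a reading.

\section{Limits of prediction}

\begin{theo}[Fixed weights]\label{th1}
For all $N\ge1$ and $L>0$,
\begin{equation}\label{T1}
\big(1-4N^{-1/4}\big)\min\Big\{\pi,\frac{L^2}{2\pi N}\Big\}\le\Ef(L)\le\min\Big\{\pi,\frac{L^2}{2\pi N}\Big\}.
\end{equation}
The upper bound holds for the predictor (\ref{Pf}). Moreover, for every integer $K\ge1$,
\begin{equation}\label{T1b}
\Ef(L)\ge\Big(1-\frac{3L}{4K}\Big)\min\Big\{\pi,\frac{L^2}{2\pi(N+K+1)}\Big\}.
\end{equation}
The lower bounds remain valid if the complete signals of two of the three gyros are known.
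\end{theo}

Thus, under a bound on the angular velocity alone, no fixed linear prefilter and no coning correction improves the leading term of the worst-case error of (\ref{Pf}). Adaptive weights halve that term, and can do no more.

\begin{theo}[Adaptive weights]\label{th2}
Uniformly in $L>0$,
\begin{equation}\label{T2}
\Ea(L)=\big(1+O(N^{-1/2})\big)\min\Big\{\pi,\frac{L^2}{4\pi N}\Big\}.
\end{equation}
More precisely, for all $N\ge1$,
\begin{equation}\label{T2a}
\Ea(L)\ge\Big(1-\frac{3L}{N+1}\Big)\min\Big\{\pi,\frac{L^2}{4\pi(N+1)}\Big\},
\end{equation}
and, with $h=L/(mK)$, the error of the two-round predictor (\ref{Pa}) is at most
\begin{equation}\label{T2b}
\frac{L^2}{4\pi mK}\Big(1+\frac\pi2(h+mh^2)\Big).
\end{equation}
\end{theo}

The constants $1/(2\pi)$ and $1/(4\pi)$ are the areas of a half disc and a disc with circular arc of unit length. The inputs that defeat fixed weights are built from semicircles, and those that defeat adaptive weights from circles. Randomization changes the exponent.

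\begin{theo}[Random weights]\label{th3}
There are absolute constants $c,C>0$ such that, for all $N\ge1$ and $L>0$,
\begin{equation}\label{T3}
c\min\{1,L^2N^{-3/2}\}\le\Er(L)\le C\min\{1,L^2N^{-3/2}\}.
\end{equation}
The mean error of (\ref{Pr}) is at most $2L^2n^{-3/2}$ for every input.
\end{theo}

Let $D_{\max}$ be the supremum of the delays for which a given error $\epsilon$ can be guaranteed. For fixed $0<\epsilon<\pi$ and $N\to\infty$, Theorems \ref{th1} and \ref{th2} give
\[
D_{\max}\sim\frac{\sqrt{2\pi\epsilon N}}\Omega\quad\text{(fixed)},\qquad
D_{\max}\sim\frac{\sqrt{4\pi\epsilon N}}\Omega\quad\text{(adaptive)}.
\]
For a mean error $\epsilon<c$, Theorem \ref{th3} gives $D_{\max}$ of order $\sqrt\epsilon\,N^{3/4}/\Omega$.

\begin{rem}
A mixed integral $\int k^\top\omega$ costs one reading of each gyro. The orders in Theorems \ref{th1}--\ref{th3} therefore also hold for predictors that use $3N$ mixed integrals. The sharp constants are claimed only for Definition \ref{def}.
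\end{rem}

In the plane one reading predicts the attitude exactly, but the position is still subject to a limit.

\begin{theo}[Planar position]\label{th4}
Consider the planar version of (\ref{model}) with $|\omega|\le\Omega$ and $v=[v_x~0]^\top$, where $v_x$ is measurable with values in $[-V,V]$. Let ${\cal E}^{\rm p}_N$ be the least worst-case error in ${\cal P}(t)$ obtainable from the motion up to $t-D$ and $N$ fixed readings each of $\omega$ and $v_x$. If $\Omega D\le\pi(N+1)$, then
\[
\frac{V\Omega D^2}{4(N+1)}\Big(1-\frac{(\Omega D)^2}{48(N+1)^2}\Big)\le{\cal E}^{\rm p}_N\le\frac{V\Omega D^2}{4N}.
\]
\end{theo}

\section{Observer implementation}

The theorems concern one delay interval. Running an observer for a long time does not remove the limit, whatever its memory.

\begin{cor}
Let each gyro signal pass through a causal linear filter with locally integrable impulse response and be sampled with period $D/N$. Consider any deterministic causal observer that forms an attitude estimate in $SO(3)$ from these samples, from $v$ and from the delayed landmarks. For every $\epsilon>0$ there is one motion with $|\omega|\le\Omega$ and $v=0$ on which the error is at least $\Ef(\Omega D)-\epsilon$ at all times $D,2D,3D,\dots$
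\end{cor}

{\it Proof:} Suppose that the motion has been chosen up to time $(k-1)D$. This fixes the landmark data received up to $kD$. The $N$ samples of each gyro taken in $((k-1)D,kD]$ are readings plus known constants. The estimate at $kD$ is therefore a fixed predictor with budget $N$. Continue the motion by an input on which its error is at least $\Ef(\Omega D)-\epsilon$, and repeat. \carre

Conversely, suppose that the gyros deliver angle increments at frequency $f=N/D$. With $\hat G$ from (\ref{Pf}), the estimate $\hat{\cal R}(t)=\hat G^\top{\cal R}(t-D)$ has error at most $\Omega^2D/(2\pi f)$ at every sampling instant $t\ge D$. The corollary does not conflict with the convergence results of \cite{SN,KTMH,YWM}, whose observers receive the unsampled velocities.

\section{Numerical example}

We evaluate the bounds for $\Omega=2$ rad/s, $V=1$ m/s and $D=1.5$ s, values that occur in the example of \cite{SN}. The budget is $N=150$, which corresponds to $100$ Hz. For the planar robot, Theorem \ref{th4} places the optimal position error between $7.45$ and $7.50$ mm. For spatial motion the bounds are as follows.
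\begin{center}
\begin{tabular}{lll}
\hline
Weights & Lower bound & Upper bound\\ \hline
fixed & $7.42$ mrad, by (\ref{T1b}) with $K=19$ & $9.55$ mrad, by (\ref{T1})\\
adaptive & $4.46$ mrad, by (\ref{T2a}) & $5.39$ mrad, by (\ref{T2b}) with $K=2$, $m=72$\\ \hline
\end{tabular}
\end{center}
At this budget the two-round predictor is already better than every fixed one. It does, however, need a second pass over the gyro signal. The predictor (\ref{Pr}) needs no second pass, but its guarantee falls below $L^2/(4\pi N)$ only for $N$ above about $1.7\times10^4$.

\section{Conclusions}

The closed-form planar predictor has no exact spatial counterpart in finitely many gyro integrals. For bounded angular velocities, we have found the best approximation with asymptotically sharp constants for fixed and adaptive weights, and with the sharp order for random weights. The inputs used in the lower bounds vary on the scale of the sampling period, so the results do not describe motions with a prescribed bound on angular acceleration. That case remains open here, as do the sharp constants for random weights and for mixed integrals.

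\section{Appendix}

\subsection{Proofs of the Lemmas}

{\it Lemma \ref{var}:} Differentiating (\ref{G}) in $\lambda$ gives
\[
\partial_s\big(\partial_\lambda G_\lambda\,G_\lambda^\top\big)=G_\lambda S(\dot g)G_\lambda^\top=S(G_\lambda\dot g).
\]
Also $G_\lambda\dot g=\partial_s(G_\lambda g)+G_\lambda(g\times\omega_\lambda)$. This proves (a). With $\omega_0=\omega$ and $\dot g=\omega'-\omega$, the terminal value moves from $G_\omega$ to $G_{\omega'}$ at speed at most $\int|\dot g|$, which proves (b). For (c), the matrix $U=GW^\top$ satisfies $\dot U=US(W\omega-\nu)$. \carre

{\it Lemma \ref{dido}:} (a) Put $r=|g|$. Almost everywhere on $\{r>0\}$, the component of $w$ along $g$ is $\dot r$, so
\[
|g\times w|=r\sqrt{|w|^2-\dot r^2}\le\frac\pi{2h}r^2+\frac h{2\pi}\big(|w|^2-\dot r^2\big).
\]
The same holds almost everywhere on $\{r=0\}$, where $\dot r=0$. Integrate and use Wirtinger's inequality $\int r^2\le(h/\pi)^2\int\dot r^2$.

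(b) Choose a line through the origin containing $\int\omega$, and split $\omega=\omega_\parallel+\omega_\perp$ along and across it. Then $g(s)=\int_0^s\omega_\perp$ vanishes at both ends. The inputs $\omega_\lambda=\omega_\parallel+\lambda\omega_\perp$ have terminal values $\Exp\int\omega$ at $\lambda=0$ and $G_\omega$ at $\lambda=1$. The vectors $g\times\omega_\parallel$ and $g\times\omega_\perp$ are orthogonal, so $|g\times\omega_\lambda|\le|g\times\omega|$ for $0\le\lambda\le1$. By (\ref{b}), the distance in question is at most $\int|g\times\omega|$. Apply (a) with $w=\omega$. \carre

{\it Lemma \ref{area}:} Use Lemma \ref{var}(c) with $W=\Exp(y\be_2)\Exp(\lambda x\be_1)$. Here $W(L)=I$ and $\nu=\dot y\be_2+\lambda\dot x\Exp(y\be_2)\be_1$, so
\[
\xi=\dot y\,\Exp(y\be_2)\big((\cos\lambda x-1)\be_2+(\sin\lambda x)\be_3\big).
\]
From $|e^{i\theta}-1-i\theta|\le\theta^2/2$ and $|\Exp(y\be_2)\be_3-\be_3|\le|y|$ we get
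\[
|\xi-\lambda x\dot y\be_3|\le|\lambda|\,|x\dot y|\left(\tfrac12|x|+|y|\right).
\]
Lemma \ref{var}(b) now gives
\begin{equation}\label{near}
d\big(G_{\omega_\lambda},\Exp(\lambda A\be_3)\big)\le\eta|\lambda|A .
\end{equation}
Let $a=\min\{\pi,A\}$, and let $(r_0,r_1,r_2,r_3)$ be a unit quaternion of the common output $\hat G$. There is $\psi\in[-\pi,\pi]$ such that, for all $\phi$,
\[
\cos\tfrac12d\big(\hat G,\Exp(\phi\be_3)\big)=\big|r_0\cos\tfrac\phi2+r_3\sin\tfrac\phi2\big|\le\big|\cos\tfrac{\psi-\phi}2\big| .
\]
By symmetry assume $\psi\ge0$, and take $\phi=\min\{0,\psi-a\}$. Then $|\phi|\le a$ and $a\le\psi-\phi\le\pi$, so $d(\hat G,\Exp(\phi\be_3))\ge a$. By (\ref{near}), the error at $\lambda=\phi/A$ is at least $a-\eta a$. \carre

\subsection{Proof of Theorem \ref{th1}}

{\it Upper bound.} By Lemma \ref{dido}(b), each factor of (\ref{Pf}) is within $(L/N)^2/(2\pi)$ of the true rotation over its cell. By bi-invariance, the error of the product is at most the sum of these errors.

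{\it Lower bound.} Let $k_1,\dots,k_N$ be the weights of gyro 1, and put $n=N+K+1$. Given $z\in\mathbb S^{n-1}$, divide $[0,L]$ into consecutive cells of lengths $l_j=Lz_j^2$. Define $x,y$ by $x(0)=y(0)=0$ and, on each nonempty cell with local time $\tau\in[0,l_j]$,
\[
\dot x=\sgn(z_j)\cos(\pi\tau/l_j),\qquad \dot y=\sgn(z_j)\sin(\pi\tau/l_j).
\]
Then $x=\sgn(z_j)(l_j/\pi)\sin(\pi\tau/l_j)$. Hence $x(L)=0$, $x\dot y\ge0$, and
\[
A=\sum_j\frac{l_j^2}{2\pi}\ge\frac{L^2}{2\pi n}.
\]
Consider the $n-1$ functions of $z$
\[
\int_0^Lk_i\dot x\quad(1\le i\le N),\qquad y(iL/K)\quad(1\le i\le K).
\]
They are odd. They are continuous by dominated convergence, since convergence of $z$ implies convergence of $(\dot x,\dot y)$ away from the endpoints of the limiting cells. By the Borsuk--Ulam theorem they have a common zero, which we fix.

All inputs $\omega_\lambda$ of Lemma \ref{area} now give zero readings on gyro 1 and identical signals on gyros 2 and 3. Since $|\dot y|\le1$, the last $K$ conditions give $y(L)=0$ and $|y|\le L/(2K)$. Across cell $j$, the function $y$ changes by $\pm2l_j/\pi$. Thus $l_j/\pi\le L/(2K)$, and so $|x|\le L/(2K)$. Lemma \ref{area} applies with $\eta=3L/(4K)$ and yields (\ref{T1b}).

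For (\ref{T1}), monotonicity in $L$ lets us assume $L^2\le2\pi^2N$. We may also assume $N>256$, as the bound is otherwise trivial. With $K=\lceil\sqrt{LN}\rceil$, the relative loss of (\ref{T1b}) against $L^2/(2\pi N)$ is at most
\[
\frac{3L}{4K}+\frac{K+1}N\le\frac74\sqrt{\frac LN}+\frac2N\le3.7N^{-1/4}+\frac2N\le4N^{-1/4}.
\]
This proves (\ref{T1}). \carre

\subsection{Proof of Theorem \ref{th2}}

{\it Lower bound.} Run the predictor on $\omega=0$ and record its weights. By induction on the readings, every input annihilated by these weights produces the same run.

Put $n=N+1$ and $h=L/n$. For $z$ in the unit sphere $\mathbb S^{2n-1}$ of $\mathbb C^n$, form cells of lengths $l_j=L|z_j|^2$. Cut each cell, from the left, into pieces of length $2h$ and at most one shorter piece. On a piece of length $l>0$ in cell $j$, with local time $\tau$, set
\[
\dot x+i\dot y=\frac{z_j}{|z_j|}e^{2\pi i\tau/l},
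\]
and start from $x(0)=y(0)=0$. Apply the recorded weights of gyro 1 to $\dot x$ and those of gyro 2 to $\dot y$. This gives at most $2N$ odd functions of $z$, which are continuous by dominated convergence. At a common zero, all inputs $\omega_\lambda$ produce the same run.

Each piece traces a circle through the origin of radius $\rho=l/(2\pi)\le h/\pi$. On it, $\dot y=\sin\theta$ and $x=\rho(\sin\theta-\sin\theta_0)$, where $\theta=\theta_0+\tau/\rho$. Therefore, on this piece,
\[
\int x\dot y=\pi\rho^2=\frac{l^2}{4\pi},\qquad \int|x\dot y|\le(\pi+4)\rho^2,\qquad \tfrac12|x|+|y|\le3\rho\le h .
\]
So we may take $\eta=3h$. A full piece has $l^2=2hl$, and a shorter piece has $l^2\ge2hl-h^2$. There are at most $n$ shorter pieces. Hence $4\pi A\ge2hL-nh^2=L^2/n$, and Lemma \ref{area} gives (\ref{T2a}).

{\it Upper bound.} Now let $h=L/(mK)$ and $\delta=mh^2$. Work on block $k$, shifted to $[0,T]$ with $T=mh$. Put $g(s)=\int_0^s(\omega-\bar\omega)$ and $\omega_\lambda=\bar\omega+\lambda\dot g$ for $0\le\lambda\le1$. Then $|\omega_\lambda|\le1$, and $g$ vanishes at the ends of every cell. On each cell $\int|\dot g|^2\le\int|\omega|^2\le h$, so $|g|\le\frac12\int|\dot g|\le h/2$. Together with Lemma \ref{dido}(a), this gives
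\[
\int_0^T|g\times\dot g|\le\frac\delta{2\pi},\qquad \int_0^T|g\times\omega_\lambda|\le\frac\delta2 .
\]
By (\ref{b}), $\|G_\lambda(s)-G_0(s)\|\le\lambda(h+\delta)/2$ for all $s$. Moreover $G_0=\bar G_k$ and $c_k=b_0(T)$, so
\[
b_\lambda(T)-c_k=\lambda\int_0^TG_\lambda(g\times\dot g)+\int_0^T(G_\lambda-G_0)(g\times\bar\omega).
\]
The norm of this vector is at most $\lambda\big(\frac\delta{2\pi}+\frac{\delta(h+\delta)}4\big)$. It is also the speed of the curve $\lambda\mapsto\Exp(-\lambda c_k)G_\lambda(T)$. Integration over $\lambda$ gives
\[
d\big(G_1(T),\Exp(c_k)\bar G_k^+\big)\le\frac\delta{4\pi}\Big(1+\frac\pi2(h+\delta)\Big).
\]
Summing over the $K$ blocks proves (\ref{T2b}).

For (\ref{T2}), monotonicity and the bound $\pi$ let us assume $L\le2\pi\sqrt N$. The lower estimate then follows from (\ref{T2a}). For $N\ge16$, take $K=\lfloor\sqrt N\rfloor$ and $m=K-3$. The budget is $K^2\le N$, while $mK=N(1-O(N^{-1/2}))$ and $h+\delta=O(N^{-1/2})$. For $N<16$, Theorem \ref{th1} supplies the upper estimate. \carre

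\subsection{Proof of Theorem \ref{th3}}

{\it Upper bound.} Let $h=L/n$, and let $\bar\omega$ be the subcellwise mean of $\omega$. Lemma \ref{dido}(b), applied on the $n^2$ subcells, gives $d(G_\omega,G_{\bar\omega})\le L^2/(2\pi n^2)$.

On cell $j$, apply Lemma \ref{var}(c) to $\bar\omega=\dot\gamma$ and $W=\Exp(\gamma)$. Lemma \ref{var}(a), used for constant inputs, shows that $\nu=\int_0^1\Exp(\lambda\gamma)\dot\gamma\,d\lambda$. The rotation produced by $\bar\omega$ on the cell is thus $G_\xi\Exp(a_j)$, with $\xi$ as in (\ref{xi}). We have $|\xi|\le|\gamma|/2\le h/2$. Hence $\hat c_j$ and its mean $c_j=\int_{\text{cell }j}\xi$ have norm at most $h^2/2$. From $\|\Exp(c)-I-S(c)\|\le|c|^2/2$ and Lemma \ref{dido}(b),
\[
\|\E\Exp(\hat c_j)-G_\xi\|\le\|\E\Exp(\hat c_j)-\Exp(c_j)\|+d(\Exp(c_j),G_\xi)\le\frac{h^4}4+\frac{h^4}{8\pi}\le\frac{h^4}3 .
\]
The factors of (\ref{Pr}) are independent and their means have norm at most one. Therefore $\|\E\hat G-G_{\bar\omega}\|\le nh^4/3$. For rotations, this bound on the bias also controls the variance. Indeed, with $\theta=d(\hat G,G_{\bar\omega})$,
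\[
\frac4{\pi^2}\E\theta^2\le\E(2-2\cos\theta)=\tr\big(I-G_{\bar\omega}^\top\E\hat G\big)\le nh^4 .
\]
The mean error is thus at most $\frac\pi2L^2n^{-3/2}+L^2/(2\pi n^2)\le2L^2n^{-3/2}$. Take $n=\lfloor N/3\rfloor$ if $N\ge3$, and use Theorem \ref{th1} otherwise.

{\it Lower bound.} We reduce the problem to the estimation of an inner product, an analogue of the gap-Hamming problem \cite{CR}. Following Bakhvalov's averaging argument \cite{Bakh}, it suffices to find one random input on which every measurable deterministic adaptive predictor has a large mean error.

{\it Step 1: the input.} Put $n=8N$, $h=L/(2n)$ and $\sigma=\sqrt n\,h^2=L^2/(4n^{3/2})$. Assume for now that $\sigma\le1$, so $h\le1$. Let $\alpha,\beta$ be independent and uniform on $[-1,1]^n$, and set
\[
w_j(\tau)=\alpha_j\cos(2\pi\tau)\be_1+\beta_j\sin(2\pi\tau)\be_2,\qquad 0\le\tau\le1 .
\]
Divide $[0,L]$ into $n$ cells of length $2h$. In local time, the input is $w_j(\tau/h)$ on the first half of cell $j$ and $-w_j(\tau/h)$ on the second half. Its norm is at most one.

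Let $F_j(h)$ be the terminal value of (\ref{G}) for the input $hw_j$ on $[0,1]$. The primitive of $w_j$ is a closed curve of signed area $\alpha_j\beta_j/(4\pi)$. The Peano--Baker series therefore gives
\[
F_j(h)=I+h^2\frac{\alpha_j\beta_j}{4\pi}S(\be_3)+h^3B_j+O(h^4),\qquad |h|\le1,
\]
where $\|B_j\|\le1$, $B_j$ does not depend on $h$, and the implied constant is absolute. The rotation over the cell is $F_j(h)F_j(-h)$, in which the cubic terms cancel. Consequently, for an absolute constant $C_0$,
\begin{equation}\label{ip}
d\Big(G_\omega,\Exp\big(\tfrac{h^2}{2\pi}(\alpha\cdot\beta)\be_3\big)\Big)\le C_0nh^4=C_0\sigma^2 .
\end{equation}

{\it Step 2: the readings leave a large variance.} A reading of gyro 1 is a linear form in $\alpha$, a reading of gyro 2 is a linear form in $\beta$, and gyro 3 gives zero. By orthogonalizing and adding readings, we may assume that exactly $N$ orthonormal forms of each vector are read. Let $Y\in\R^{2N}$ list the results in order. Complete each family measurably to an orthonormal basis, and let $\alpha_\perp,\beta_\perp\in\R^{7N}$ be the unread coordinates.

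The bijection $(\alpha,\beta)\mapsto(Y,\alpha_\perp,\beta_\perp)$ preserves Lebesgue measure. This follows from Fubini's theorem, because each step changes the remaining coordinates by an orthogonal matrix that depends only on those already read. Given $Y$, the pair $(\alpha,\beta)$ is therefore uniform on a product of two sections of the cube. In particular, $\alpha$ and $\beta$ are conditionally independent. If $\Sigma_1,\Sigma_2$ are their conditional covariances, then
\[
\operatorname{Var}(\alpha\cdot\beta\mid Y)\ge\tr(\Sigma_1\Sigma_2),\qquad \tr\Sigma_i\le n .
\]

Let $\Delta_i$ be the determinant of $\Sigma_i$ on the corresponding unread subspace. The differential entropy of $(Y,\alpha_\perp,\beta_\perp)$ is $2n\ln2$, and $|Y|^2\le2n$. The chain rule and the Gaussian upper bound on entropy give
\[
16N\ln2\le N\ln(16\pi e)+7N\ln(2\pi e)+\tfrac12\E\ln(\Delta_1\Delta_2).
\]
It follows that $\E\ln(\Delta_1\Delta_2)\ge-28N\ge-4n$. For $0<\mu\le1$, the arithmetic--geometric mean inequality and $\det(\Sigma_i+\mu I)\ge\mu^N\Delta_i$ yield
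\[
\tr(\Sigma_1\Sigma_2)+3\mu n\ge\tr\big((\Sigma_1+\mu I)(\Sigma_2+\mu I)\big)\ge n\mu^{1/4}(\Delta_1\Delta_2)^{1/n}.
\]
Take $\mu=e^{-8}$ and apply Jensen's inequality:
\begin{equation}\label{variance}
\E\operatorname{Var}(\alpha\cdot\beta\mid Y)\ge n(e^{-6}-3e^{-8})\ge n/1000 .
\end{equation}

{\it Step 3: conclusion.} Let $(\alpha',\beta')$ be a conditionally independent copy of $(\alpha,\beta)$ given $Y$, with input $\omega'$. Put $Z=(\alpha\cdot\beta-\alpha'\cdot\beta')/\sqrt n$. By (\ref{variance}), $\E Z^2\ge1/500$. The products $\alpha_j\beta_j$ are independent, symmetric and bounded by one, so $\E(\alpha\cdot\beta)^4\le3n^2$ and $\E Z^4\le48$. By H\"older's inequality, $\E|Z|\ge(\E Z^2)^{3/2}(\E Z^4)^{-1/2}$, which is at least a positive absolute constant.

The inputs $\omega$ and $\omega'$ have the same law and give the same output. Using (\ref{ip}) and $d(I,\Exp(\phi\be_3))\ge|\phi|-\phi^2$, we obtain
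\[
2\,\E\,d(\hat G,G_\omega)\ge\E\,d(G_\omega,G_{\omega'})\ge\frac\sigma{2\pi}\E|Z|-\frac{\sigma^2}{4\pi^2}\E Z^2-2C_0\sigma^2\ge c_1\sigma-C_1\sigma^2
\]
with absolute constants $c_1,C_1>0$. Hence $\Er(L)\ge c_1\sigma/4$ whenever $\sigma\le\sigma_0:=\min\{1,c_1/(2C_1)\}$. For larger $\sigma$, monotonicity in $L$ gives $\Er(L)\ge c_1\sigma_0/4$. This proves (\ref{T3}). \carre

\subsection{Proof of Theorem \ref{th4}}

Identify $\R^2$ with $\mathbb C$, use unscaled time counted from $t-D$, and put $\theta(s)=\int_0^s\omega$. By (\ref{model}),
\begin{equation}\label{pos}
e^{i\theta(D)}{\cal P}(t)={\cal P}(t-D)+\int_0^De^{i\theta}v_x\,ds .
\end{equation}

{\it Upper bound.} Read the integrals of $\omega$ and $v_x$ over $N$ cells of length $h=D/N$. These determine $\theta$ at all cell ends. In the integral in (\ref{pos}), replace $\theta$ on each cell by the mean $\bar\theta$ of its two end values. The function $\theta-\bar\theta$ has opposite values at the ends of the cell. Thus $|\theta-\bar\theta|$ is an $\Omega$-Lipschitz function on a circle of length $h$, and it has a zero. Its integral is at most $\Omega h^2/4$, so the total error is at most $NV\Omega h^2/4$.

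{\it Lower bound.} Put $n=N+1$. For $z\in\mathbb S^{N}$, form cells of lengths $l_j=Dz_j^2$. On cell $j$, with local time $\tau$, set
\[
\theta=\sgn(z_j)\min\{\Omega\tau,\ \Omega(l_j-\tau),\ \pi/2\}.
\]
The $N$ gyro readings of $\dot\theta$ are odd and continuous in $z$, so they have a common zero. At that zero take $v_x=V\sgn\theta$. The inputs $(\dot\theta,v_x)$ and $(-\dot\theta,v_x)$ give the same readings. Since $\theta(D)=0$, (\ref{pos}) shows that the distance between their final positions is
\[
2V\int_0^D|\sin\theta|=2V\sum_jH(l_j),\qquad H(l)=2\int_0^{l/2}\sin\big(\min\{\Omega\tau,\pi/2\}\big)\,d\tau .
\]
The function $H$ is convex and $\Omega D\le\pi n$. On one of the two inputs the error is therefore at least
\[
VnH(D/n)=\frac{2Vn}\Omega\Big(1-\cos\frac{\Omega D}{2n}\Big).
\]
The inequality $1-\cos x\ge\frac{x^2}2\big(1-\frac{x^2}{12}\big)$ completes the proof. \carre

\end{document}
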